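# Curse of dimensionality in the approximation of smooth feedback-Nash equilibria of two-player nonzero-sum differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback-Nash equilibrium of a deterministic infinite horizon two-player differential game is shown to be intractable to approximate in the worst case, even when it is unique, smooth, and exponentially stabilizing. The games are control-affine, with scalar inputs and nonquadratic state costs. On a fixed ball, their data and value functions are arbitrarily close in $C^k$, for any fixed $k\ge2$, to those of a stable linear system with a quadratic cost. Computing a value function or a policy at one state in $\mathbb R^n$, to an accuracy that is inverse polynomial in $n$, requires more than $2^{n-4}/n^k$ evaluations of the model and its first $k$ derivatives, even with adaptation and randomization. The same task is PSPACE-hard when the model is given by formulas. Unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$, no efficiently computable basis of polynomial size attains this accuracy uniformly. The lower bounds concern the distance to the equilibrium, not the size of the Bellman errors.

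## I. Introduction

When several agents steer one system and each has its own cost, the feedback-Nash equilibrium is the usual substitute for an optimal controller [2], [3]. Its value functions solve coupled Hamilton-Jacobi (HJ) equations, which rarely have a closed-form solution.

Approximate dynamic programming expands the value functions in a basis and tunes the weights using the residuals of the HJ equations, called Bellman errors (BEs). In [4], the BEs are evaluated along a persistently excited trajectory. In [1], they are also evaluated at preselected points, and a rank condition replaces excitation in an analysis of the distance to the equilibrium policies. How to select the points and how to find a good basis are left open in [1]. Both issues lead to one question: if the value functions are smooth, do moderately many points and basis functions suffice?

Classical lower bounds do not settle this question. The bound in [5] concerns stochastic control, and the hardness result in [6] concerns multilevel linear programs, whose value functions are nonsmooth. In deterministic optimal control, the curse of dimensionality can often be avoided by following characteristics [7]. In a game, however, the costate equations contain derivatives of the other players' policies [2], and trajectory-based solvers neglect the resulting higher-order terms [8], [9]. The coupled HJ equations can also be ill-posed [10]. These observations do not bound the work of an arbitrary algorithm that has exact data.

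This paper answers the question in the negative. The games considered have two players and a unique smooth equilibrium, and they are $C^k$-small perturbations of a stable linear system with a quadratic cost. At inverse polynomial accuracy, the following statements are established.

1. Exponentially many evaluation points are needed, for every basis and every update law (Theorem 2).
2. Evaluation at one state is PSPACE-hard, and efficiently computable bases of polynomial size do not exist unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$ (Theorem 3).

If the two costs coincide and the perturbation is small enough, a dimension-independent number of evaluations determines the policies to a given accuracy (Proposition 1). Hence, an arbitrarily small disagreement between the players causes the intractability.

In the construction, the players take turns. Each turn adds a derivative of one value function to the other, up to quadratic terms. Suitable sequences of turns differentiate, square, and amplify a function without creating singularities (Theorem 1). Several tools are borrowed. Computation by $2\times2$ matrices with a small parameter is used in [12]. Arithmetization with degree reduction is due to [13] and [14]. Integration of trigonometric polynomials of degree one is a known hard problem [16], and rotation invariance is a standard tool against adaptive queries (cf. [17]).

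Two restrictions should be noted. The state costs are general positive definite functions, as in [4], whereas those in [1] are quadratic. Furthermore, accuracy is measured by the distance to the equilibrium, as in [1]. For finite games, this notion is called strong approximation [11]. No hardness is claimed for making the BEs small.

## II. Problem formulation and exact solution

Consider the system and the instantaneous costs
$$\dot x=f(x)+g_1(x)u_1+g_2(x)u_2,\qquad r_i=q_i(x)+u_1^2+u_2^2, \tag{1}$$
where $x\in\mathbb R^n$ and $u_1,u_2\in\mathbb R$. Player $i$ minimizes $\int_0^\infty r_i\,dt$ over inputs under which the state tends to zero. The coupled HJ equations are
$$q_i+u_1^2+u_2^2+\nabla V_i^T(f+g_1u_1+g_2u_2)=0,\qquad u_j=-\tfrac12g_j^T\nabla V_j. \tag{2}$$
For an arbitrary pair $(V_1,V_2)$, the left-hand sides are its BEs.

Let $V^*$ be a $C^1$ solution with $V^*(0)=0$ and stabilizing policies $u^*$. If player $i$ uses $u_i$ in place of $u_i^*$, then $r_i+\dot V_i^*=(u_i-u_i^*)^2$. Hence, $u^*$ is a feedback-Nash equilibrium with value functions $V^*$.

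Fix an integer $k\ge2$ and $\gamma\in(0,1)$. Let $\|\cdot\|_{C^k}$ denote the largest Euclidean operator norm of a derivative of order at most $k$ on the ball $|x|\le4$.

**Definition 1.** The game is *regular* if the following conditions hold.

1. The functions $f,g_i,q_i$ are $C^\infty$ on $\mathbb R^n$, the $g_i$ are bounded, $f(0)=0$, $q_i(0)=0$, and $q_i\ge|x|^2$.
2. Equation (2) has exactly one nonnegative $C^1$ solution $V^*$ on $\mathbb R^n$ with $V^*(0)=0$. This solution is $C^\infty$, and its policies are globally exponentially stabilizing.
3. The functions $f+x$, $g_i$, $q_i-2|x|^2$, and $V_i^*-|x|^2$ have $C^k$ norm at most $\gamma$.

A *query* returns $f,g_i,q_i$ and all their derivatives up to order $k$, exactly, at one chosen point of $\mathbb R^n$. One query determines the BEs at that point for all bases and all weights.

The next statement is an instance of the classical method of characteristics and is included for comparison.

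**Proposition 1.** *Let $\gamma$ be below a suitable absolute constant. For a regular game with $q_1=q_2$, the equilibrium policies at any $|x_0|\le3$ can be computed to accuracy $\varepsilon$ from $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ queries, independently of $n$.*

*Proof.* Both value functions integrate the same cost along the same trajectory, so they equal one function $V$. Equation (2) becomes $2|x|^2-p^Tx+R(x,p)=0$ with $p=\nabla V$. The first and second derivatives of $R$ are $O(\gamma)$ on $\{|x|\le4,\ |p|\le17\}$. Since $f(0)=\nabla V(0)=0$, the closed-loop trajectory satisfies $|x(t)|\le3e^{-t/2}$ and $|p(t)|\le3|x(t)|$. The characteristic equations give
$$x(t)=e^{-t}x_0+\int_0^te^{s-t}R_p\,ds,\qquad p(t)=\int_t^\infty e^{t-s}(4x+R_x)\,ds.$$
For small $\gamma$, the right-hand sides map paths in the above set to paths in that set. They contract the norm $\sup_t\max(10|x|,|p|)$ by the factor $1/2$.

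Compose this map with a sample-and-hold operation of period $\varepsilon$ that sets the path to zero after time $2\ln(1/\varepsilon)$. This operation is nonexpansive and moves the true path by $O(\varepsilon)$. Hence, $O(\log(1/\varepsilon))$ iterations give $p(0)$ within $O(\varepsilon)$. Each iteration uses $O(\varepsilon^{-1}\log(1/\varepsilon))$ queries. ∎

## III. Game construction

A program is first translated into a sequence of moves, and the moves are then realized by a game of the form (1).

### A. Programs

Let $\|a\|_\sigma$ be the supremum of a holomorphic function on the strip $\{y:\max_l|\operatorname{Im}y_l|<\sigma\}$. For a pair of functions, the larger norm is taken. Real and imaginary parts of functions are formed for real arguments and then continued holomorphically, which does not increase the norm. The imaginary unit is $\mathrm i$.

A *program* modifies a trigonometric polynomial $F$, which is initially the zero function of $y_1,\dots,y_m$. The first variable not yet in use is called the *carrier* and is denoted by $z$. The next one is denoted by $z'$. The instructions are

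- (A) $F\leftarrow F+h$,
- (M) $F\leftarrow hF$,
- (D) $F\leftarrow(\beta-\mathrm i\partial_l)F$,
- (S) $F\leftarrow(\operatorname{Im}(Fe^{\mathrm iz}))^2$.

Here $h$ is a real trigonometric polynomial in $y_1,\dots,y_m$, $\beta$ is an integer, and $y_l$ is a variable in use. After (S), $z$ is in use and $z'$ becomes the carrier.

The program has *size* $P$, an integer with $P\ge\max(m,2)$, if:

- it has at most $P$ instructions, each with $|\beta|\le P$;
- every $h$ and every value of $F$ has $\|\cdot\|_{1/P}\le2^P$;
- its output is a real function of $y_1,\dots,y_m$ with $\|F\|_{1/P}\le3$.

Let $y\in\mathbb R^d$ collect all the variables, including the last carrier. Set $n=d+2$, so that $n\le2P+3$.

### B. Moves

Let $W=(a_1,a_2)$ be a pair of real functions of $y$. A *move* $(j,X,\kappa)$ evolves $W$ over $s\in[0,1]$ according to
$$\begin{aligned}\partial_sa_j&=-\tfrac12(Xa_j)^2,\\ \partial_sa_i&=\kappa Xa_j+\tfrac12(Xa_j)^2-(Xa_j)(Xa_i),\qquad i\ne j.\end{aligned} \tag{3}$$
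The vector field $X$ acts by differentiation and has the form $\chi(y)b$, where $b$ is a real constant vector and $\chi$ is constant along $b$. The functions $\chi,\kappa$ are real for real arguments and are holomorphic and bounded on the strip. The components of $X$ are bounded there by one.

Denote the linear and quadratic parts of the right-hand side of (3) by $\mathcal LW$ and $\mathcal Q(W)$. The *linearized move* is the shear $I+\mathcal L$, that is, $a_i\leftarrow a_i+\kappa Xa_j$.

A *source* $\omega$ is the evolution $\partial_sW=(\omega,0)$. Moves and sources are both called *steps*.

A *signal* is a pair $\operatorname{Re}((\alpha_1,\alpha_2)e^{\mathrm iz})$ with $\alpha_1,\alpha_2$ independent of $z$. Let $J_\beta$ denote the three moves
$$(1,\partial_z,1/\beta),\quad(2,\partial_z,\beta),\quad(1,\partial_z,1/\beta).$$
Their linearization acts on signals by $(\alpha_1,\alpha_2)\mapsto(\mathrm i\beta\alpha_2,\mathrm i\alpha_1/\beta)$. Therefore, the linearization of the *block* consisting of $J_{-1}$ followed by $J_K$ acts by
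$$(\alpha_1,\alpha_2)\mapsto(K\alpha_1,\alpha_2/K). \tag{4}$$
An *amplifier of gain* $K^\ell$ consists of $\ell$ blocks.

The parameters are
$$K=H^{70},\qquad\mu=K^{-2k-8},\qquad\rho=\mu^{2k},\qquad\nu=\rho^{P^2},\qquad\eta=K^{-\ell_0}, \tag{5}$$
where the integers $H\ge64$ and $\ell_0$ are selected in Section IV.

---
**Algorithm 1: Move selection**

Start with $W=0$ and $A=1$. Process the instructions in order.

- For (A), apply the source $\eta Ah\cos z$.
- For (M), apply the move $(1,\partial_z,\nu h)$. For (D), apply the move $(1,\nu(\partial_l+\beta\partial_z),1)$. In either case, continue with $J_{-1}$ and an amplifier of gain $\nu^{-2}$, and set $A\leftarrow A/\nu$.
- For (S), apply the move $(1,2(\nu/A)\sin(z'/2)\partial_z,0)$. Make $z'$ the carrier, apply an amplifier of gain $\eta^{-1}\nu^{-2}$, and set $A\leftarrow1$.

Finish with an amplifier of gain $\rho/(\eta A)$ and the move $(1,\partial_z,0)$.

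---

### C. Realization as a game

Let $L$ be the number of steps, and write $x=(\tau,w,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^d$. Define
$$V_1^0=|x|^2+\tau w/K,\qquad V_2^0=|x|^2,$$
and set $y=\xi/(\mu\tau)$ for $\tau>0$.

Step $l$ is assigned the *window* $(l-1)/L\le\ln\tau\le l/L$. Fix a bump function $\varphi\in C_c^\infty(0,1)$, computable in polynomial time, with $\int\varphi^2=1$ and $\varphi(1/2)>0$. Set $\varphi_l=\sqrt L\,\varphi(L\ln\tau-l+1)$.

If step $l$ is a move $(j,X,\kappa)$, then in its window
$$g_j=\sqrt{2\mu}\,\varphi_l\,\big(0,\ (-1)^{j-1}K\kappa(y)/\tau,\ \tau X(y)\big). \tag{6}$$
If step $l$ is a source $\omega$, then in its window $\delta_1=\mu\varphi_l^2\omega(y)$. Wherever they have not been specified, $g_1,g_2,\delta_1,\delta_2$ are zero. With $u_j^0=-\frac12g_j^T\nabla V_j^0$, the remaining data are
$$f=-x-g_1u_1^0-g_2u_2^0,\qquad q_i=2V_i^0-(u_1^0)^2-(u_2^0)^2+\delta_i. \tag{7}$$

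These formulas use the instructions of the program, but not the values that it computes. Since $\dot\tau=-\tau$, the windows are visited in decreasing order. Thus, the program runs in the order of backward induction.

## IV. Error analysis

Norms without a subscript are taken on a strip whose half-width starts at $1/P$ and decreases by $1/H$ with each move.

**Lemma 1.** *Let $\bar\kappa=\max(1,\|\kappa\|)$ and $\|W\|\le r\le H^{-3}$. Then (3) has a smooth solution starting at $W$, holomorphic in $y$, such that for all $s\in[0,1]$,*
$$\|W(s)\|\le5\bar\kappa Hr,\qquad\|W(s)-W-s\mathcal LW\|\le\bar\kappa H^5r^2.$$
*If $\kappa=0$, then $\|W(s)-W-s\mathcal Q(W)\|\le H^8r^3$. The linearized move has norm at most $2\bar\kappa H$.*

*Proof.* The last statement is a Cauchy estimate. Let $p_0=Xa_j$. Two Cauchy estimates, each using width $1/(3H)$, give $|p_0|\le3Hr$ and $|Xp_0|\le9H^2r\le1/2$. Hence, for $y$ in the reduced strip, the equation
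$$p=p_0(y'),\qquad y'=y-spX(y),$$
is a fixed-point equation for a contraction of the disc $|p|\le1/(4H)$. Its solution is smooth in $s$ and holomorphic in $y$ and in the data. Define
$$\begin{aligned}a_j(s,y)&=a_j(y')+\tfrac s2p^2,\\ a_i(s,y)&=a_i(y')+\tfrac s2p^2+p\int_0^s\kappa(y-tpX(y))\,dt.\end{aligned}$$
Since $X(y')=X(y)$, differentiation gives $Xa_j(s,y)=p$. Along the line $y=y'+spX(y')$, the two functions have derivatives $p^2/2$ and $p^2/2+\kappa p$, which is equivalent to (3). The first bound follows from $|p|\le3Hr$.

Now replace the data by $\zeta W$, where $|\zeta|\le1/(rH^3)$. The solution is holomorphic in $\zeta$, vanishes at $\zeta=0$, and is bounded by $5\bar\kappa H^{-2}$. By the Cauchy estimates and the Schwarz lemma, its Taylor remainders of orders two and three at $\zeta=1$ are at most $10\bar\kappa H^4r^2$ and $15\bar\kappa H^7r^3$. By (3), the first Taylor coefficient is $W+s\mathcal LW$. If $\kappa=0$, the second is $s\mathcal Q(W)$. ∎

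The formulas show that a move creates no dependence on a variable that is absent from $W$, $X$, and $\kappa$.

**Lemma 2.** *Let $W=W_0+\operatorname{Re}((\alpha_1,\alpha_2)e^{\mathrm iz})+E$, where $W_0$ is independent of $z$ and the signal has norm at most $r$. Let $\Gamma=K^\ell$ satisfy $\Gamma r\le K^{-5}$ and $\Gamma^{0.1}\|E\|\le r/2$. Then an amplifier of gain $\Gamma$ produces*
$$W_0+\operatorname{Re}((\Gamma\alpha_1,\alpha_2/\Gamma)e^{\mathrm iz})+E',\qquad\|E'\|\le\Gamma^{1.1}\|E\|+K^4(\Gamma r)^2.$$
*Throughout the amplifier, the pair stays within $K\Gamma r$ of $W_0$.*

*Proof.* Only derivatives in $z$ occur in these moves, so $W_0$ can be subtracted. Only one of the six moves in a block has $\bar\kappa>1$. Therefore, the linearized block has norm at most $(2H)^6K\le K^{1.1}$.

For an input of norm $r'\le K^{-2}$, Lemma 1 bounds all intermediate pairs by $H^{12}Kr'$. Hence, the block differs from its linearization by at most
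$$6K^{1.1}\cdot KH^5(H^{12}Kr')^2\le K^5r'^2.$$

Let $\Delta_j$ be the norm of the error after $j$ blocks, and suppose that
$$\Delta_j\le K^{1.1j}\|E\|+K^4(K^jr)^2.$$
This holds for $j=0$, and the hypotheses then imply $\Delta_j\le K^jr$. By (4),
$$\Delta_{j+1}\le K^{1.1}\Delta_j+4K^5(K^jr)^2.$$
Since $K^{5.1}+4K^5\le K^6$, the bound holds for $j+1$. The intermediate pairs have norm at most $2H^{12}\Gamma r\le K\Gamma r$. ∎

**Lemma 3.** *The exponent $\ell_0$ can be selected as a polynomial in $P$, depending only on $k$, such that the following holds. The number $L$ is polynomially bounded in $P$ and independent of $H$. For every $H\ge\max(64,2PL)$, on the strip of half-width $1/(2P)$:*

1. *all steps have smooth solutions of norm at most $K^2\rho$;*
2. *all sources have norm at most $2^{-n}\rho^2$;*
3. *throughout the last move, $\|a_1-\rho F\cos z\|\le K^5\rho^2$, where $F$ is the output of the program.*

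*Proof.* Every gain is a power of $K$ whose exponent is independent of $H$. This gives the statement about $L$. The total loss of width is at most $L/H\le1/(2P)$.

Call a quantity *moderate* if it is bounded by $K$ raised to a polynomial in $P$ that is independent of $H$ and $\ell_0$.

*Part 1: An ideal run.* Replace every move belonging to an instruction (M) or (D) by its linearization. Replace all the moves belonging to an instruction (S) by the single map
$$W\mapsto W+\big(\eta^{-1}A^{-2}(\partial_za_1)^2\cos z',\ 0\big). \tag{8}$$
Keep the sources, and stop before the final amplifier. In terms of $W/\eta$, this run does not involve $\eta$. It consists of polynomially many maps, and their number is independent of $\ell_0$.

After each instruction, the ideal pair has the form
$$W_0+\eta A\operatorname{Re}((\tilde F,G)e^{\mathrm iz}),$$
with $W_0,\tilde F,G$ independent of the carrier. Instruction (A) adds $h$ to $\tilde F$. Instruction (S) replaces $(\tilde F,G)$ by $((\operatorname{Im}(\tilde Fe^{\mathrm iz}))^2,0)$, and the old signal becomes part of $W_0$.

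Let $\mathcal T$ be the operator in an instruction (M) or (D). The first move adds $\mathrm i\nu\mathcal T\alpha_1$ to $\alpha_2$. After $J_{-1}$, the amplifier, and the update of $A$, the net effect is
$$(\tilde F,G)\mapsto(\mathcal T\tilde F-\mathrm iG/\nu,\ -\mathrm i\nu^3\tilde F).$$

Compare $\tilde F$ with the current value $F$ of the program by setting $\Delta=\|\tilde F-F\|+\|G\|/\nu$. As long as $\Delta\le1$, each instruction replaces $\Delta$ by at most $H^{P+1}(\Delta+\nu^2)$. Since $\nu\le K^{-P^2}$, induction gives
$$\Delta\le(2H^{P+1})^P\nu^2\le\nu. \tag{9}$$

Since $A\le\nu^{-P}$, the signal divided by $\eta$ is moderate after every instruction. The part $W_0$ only collects old signals and undergoes polynomially many shears, and it does not enter the square in (8). Within an instruction, the signal also undergoes only polynomially many shears. Hence, all ideal pair norms are at most $B\eta$ for a moderate $B$.

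*Part 2: The actual run.* Consider a pair of norm at most $(B+1)\eta$ that is independent of the later carriers. By Lemma 1, a single move differs from its linearization by a moderate multiple of $\eta^2$.

For (S), Lemma 1 shows that the first move produces
$$W+(1-\cos z')Q+E,\qquad Q_1=-(\nu/A)^2(\partial_za_1)^2.$$
Here the pair $Q$ is independent of $z'$, and $\|Q\|/\eta^2$ and $\|E\|/\eta^3$ are moderate. Apply Lemma 2 with $W_0=W+Q$, with $\Gamma=\eta^{-1}\nu^{-2}$, and with $r\ge\eta^2$ a moderate multiple of $\eta^2$. The result differs from (8) by a moderate multiple of $\eta^{1.9}$.

Every ideal map has a moderate Lipschitz constant on the ball of radius $(B+1)\eta$. The product of these polynomially many constants is moderate. By induction, the actual run stays in that ball and within a moderate multiple of $\eta^{1.9}$ of the ideal run.

Each smallness condition used here has the form $B'\eta^{0.1}\le1$ with $B'$ moderate. All of them therefore hold for a sufficiently large polynomial $\ell_0$. Enlarge $\ell_0$ so that:

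- the error before the final amplifier is at most $\eta^{1.5}$;
- all sources and all pairs up to that point, including those inside the amplifiers, have norm at most $2^{-n}\rho^2$;
- $\eta^{0.4}\le\rho^2$ and $\eta\nu^{-P}\le\rho$.

*Part 3: The final amplifier.* By (9) and $\|F\|\le3$, the ideal signal has norm at most $r=7\eta A$. Lemma 2 applies with $\Gamma=\rho/(\eta A)\le1/\eta$ and $\|E\|\le\eta^{1.5}$. Its error is at most $\eta^{0.4}+49K^4\rho^2$. The part $W_0$ and the difference $\tilde F-F$ contribute $O(\rho^2)$. By Lemma 1, the last move contributes $O(H^5\rho^2)$. These bounds give statement 3, and the intermediate bounds in Lemmas 1 and 2 give statement 1. ∎

For $\bar y\in[0,\pi]^m$, define the state $x(\bar y)$ by
$$\ln\tau=1-\tfrac1{2L},\qquad w=0,\qquad y=(\bar y,0,\dots,0,-\pi/4).$$
It lies in the middle of the last window, and $|x(\bar y)|<3$.

**Theorem 1.** *Given $k\ge2$ and $\gamma\in(0,1)$, there is a constant $c_0$ with the following property. For every program of size $P$, an integer $H$, polynomial in $P$, can be selected such that the game (6)–(7) is regular. If $F$ is the output, then at every $x(\bar y)$,*
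$$\left|\frac{V_1^*-V_1^0}{\lambda_V}-F(\bar y)\right|\le\frac1{50},\qquad\left|\frac{u_1^*-u_1^0}{\lambda_u}-F(\bar y)\right|\le\frac1{50}, \tag{10}$$
*where $\lambda_V=\mu\rho/\sqrt2$ and $\lambda_u=-\frac12\sqrt{\mu L}\,\varphi(\frac12)\rho$ have magnitude at least $P^{-c_0}$. The BEs of the quadratic pair $V^0$ are at most $2^{-n}$ in magnitude on $\mathbb R^n$.*

*Proof.* *Existence.* In window $l$, let $s$ increase from zero to one according to $ds=\varphi_l^2\,d\tau/\tau$, and set $v_i=\mu a_i(s,y)$. Set $v_i=0$ for $\tau\le1$, and use the final pair for $\tau\ge e$. The functions $v_i$ are smooth because $s$ is constant near the ends of each window. Define $V_i^*=V_i^0+v_i$.

In a window where player $j$ moves, write $D=g_j^T\nabla$. Substituting (7) into (2) and using $x^T\nabla V_i^0=2V_i^0$ gives
$$x^T\nabla v_i=\delta_i+\tfrac12D(V_j^0-V_i^0)\,Dv_j+\tfrac14(Dv_j)^2-\tfrac12Dv_i\,Dv_j. \tag{11}$$
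By (6),
$$x^T\nabla v_i=\mu\varphi_l^2\partial_sa_i,\qquad Dv_i=\sqrt{2\mu}\,\varphi_lXa_i,$$
and $D(V_j^0-V_i^0)=\sqrt{2\mu}\,\varphi_l\kappa$ for $i\ne j$. Thus, (11) is (3) multiplied by $\mu\varphi_l^2$. Elsewhere, (2) reduces to $x^T\nabla v_i=\delta_i$, which also holds. Setting $v=0$ shows that the BEs of $V^0$ are $\delta_i$, and Lemma 3 bounds them by $2^{-n}$ for large $H$.

*Bounds.* Let $C$ denote constants that depend only on $k$ and $\varphi$. On $\{|x|\le4,\ \tau\ge1\}$, the derivatives of $y$ up to order $k$ are at most $C/\mu$.

Every nonconstant coefficient $X$ or $\kappa$ in Algorithm 1 has norm at most $\rho$. By the Cauchy estimates, its derivatives in $x$ up to order $k$ are at most $C\rho(P/\mu)^k\le C$. Constant coefficients are at most $K$, and $X$ has at most two nonzero components. Hence,
$$\|g_j\|_{C^k}\le C\sqrt\mu\,L^{k+1}K^2\le C/K.$$
By Lemma 3, the Cauchy estimates, and (3), each derivative of $W$ in $(s,y)$ of order $o\le k$ is at most $CK^{2+2o}\rho$. Therefore,
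$$\|v_i\|_{C^k}+\|\delta_i\|_{C^k}\le CK^2\rho\,(K^2/\mu)^k\le C/K.$$
Condition 3 of Definition 1 follows when $H$ is a large constant multiple of $PL$.

The functions $g_j,v_i,\delta_i,Dv_j$ are bounded by $C/K$ on all of $\mathbb R^n$, and they vanish unless $|x|\ge\tau\ge1$. Consequently, $q_i\ge|x|^2$ and $V_i^*\ge|x|^2/2$. The closed loop $\dot x=-x-\frac12g_jDv_j$ satisfies $|\dot x+x|\le|x|/2$, so it is globally exponentially stable.

*Uniqueness.* Let $\tilde V$ be a nonnegative $C^1$ solution of (2) with $\tilde V(0)=0$. For $\tau\le1$, the equations read $x^T\nabla\tilde V_i=2V_i^0$. Integration along rays gives $\tilde V=V^*$ there.

Suppose that equality holds up to the lower end of a window in which player $j$ moves. In that window, both $\tilde V_j$ and $V_j^*$ solve
$$\min_u\,[\,q_j+u^2+\nabla V_j^T(f+g_ju)\,]=0.$$
The minimizing policy of either solution is continuous, so it generates a trajectory from every point of the window. Along this trajectory, $\int u^2\,dt$ is bounded by the initial value, because the solution is nonnegative. Since $g_j$ is bounded and $f$ has linear growth, the trajectory reaches the lower end of the window.

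Along the trajectory generated by one solution, the other solution minus the first is nondecreasing and ends at zero. Thus, each solution is at most the other, and $\tilde V_j=V_j^*$. The remaining player's equation is then a linear transport equation along the same trajectories, so its solution is also determined. Source windows and the region $\tau\ge e$ involve only linear transport. Induction over the windows gives $\tilde V=V^*$.

*Output.* By Lemma 3 and a Cauchy estimate, both $a_1$ and $\partial_za_1$ are within $\rho/100$ of $\rho F(\bar y)/\sqrt2$ at $x(\bar y)$. At this state,
$$V_1^*-V_1^0=\mu a_1,\qquad u_1^*-u_1^0=-\tfrac12\sqrt{2\mu L}\,\varphi(\tfrac12)\,\partial_za_1,$$
which gives (10). Finally, $\mu$ and $\rho$ are fixed negative powers of $H$, and $H$ is polynomial in $P$. ∎

## V. Complexity analysis

The programs below use the operator
$$\Lambda_{l,\beta}=1+\beta^{-2}\partial_l^2=-\beta^{-2}(\beta-\mathrm i\partial_l)(-\beta-\mathrm i\partial_l).$$
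It takes three instructions and multiplies $e^{\mathrm ijy_l}$ by $1-j^2/\beta^2$. In particular, $\Lambda_{l,1}$ replaces a function of degree at most one in $y_l$ by its mean over $y_l$. A real function $F$ is squared by applying (S), which gives $F^2\sin^2z$, and then $2\Lambda_{z,2}$.

**Theorem 2.** *Given $k\ge2$ and $\gamma\in(0,1)$, there is a constant $c$ such that the following holds for all $n\ge4$. Suppose that an algorithm returns $V_1^*(x)$ within $n^{-c}$, with probability at least $2/3$, for every regular game in $\mathbb R^n$ and every given $|x|\le3$. Then it makes more than $2^{n-4}/n^k$ queries in the worst case. The algorithm may be adaptive and randomized and may perform unlimited computation. The same bound holds for $u_1^*(x)$.*

*Proof.* Let $m=n-3$. For a real $2^m\times2^m$ matrix $S$, define
$$\psi(y)=\bigotimes_{l=1}^m\big(\cos(y_l/2),\sin(y_l/2)\big),\qquad h_S=\psi^TS\psi.$$
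The function $h_S$ has degree at most one in each variable, and its mean is $2^{-m}\operatorname{tr}S$. Consider the program that adds $h_S$, applies $\Lambda_{1,1},\dots,\Lambda_{m,1}$, and multiplies by $2^{m/2}$. Its output is the constant
$$T=2^{-m/2}\operatorname{tr}S.$$

Call $S$ admissible if its Frobenius norm is at most $4\cdot2^m$ and $|T|\le3$. Since $|\psi|^2=\prod_l\cosh(\operatorname{Im}y_l)$, the program then has size $P=3m+6$. Theorem 1 gives a regular game in $\mathbb R^n$, in which $S$ enters only $q_1$, through $h_S$. Select $c$ such that $n^{-c}\le P^{-c_0}/5$. By (10), an algorithm that succeeds at $x(0)$ determines $T$ within $1/4$.

Let $S$ have independent standard Gaussian entries. By Markov's inequality, it is admissible with probability at least $1-\frac1{16}-\frac19>0.82$. Hence, the algorithm determines $T$ within $1/4$ with probability greater than $1/2$. Its random choices can be fixed so that this remains true.

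Suppose that it makes at most $M\le2^{n-4}/n^k$ queries. For inadmissible $S$, answer by the same formulas and stop the algorithm after $M$ queries. Each answer is determined by the vectors $Sv$, where $v$ ranges over the derivatives of $\psi$ of order at most $k$ at one point. There are at most $(m+1)^k$ such derivatives. Thus, the algorithm learns no more than the action of $S$ on at most $2^{m-1}$ adaptively selected orthonormal vectors.

By rotation invariance and induction over these vectors, the restriction of $S$ to their orthogonal complement remains standard Gaussian conditionally on the answers. Evaluating the trace in a completed orthonormal basis shows that $T$ is conditionally Gaussian with variance at least $1/2$. Every interval of length $1/2$ then has conditional probability at most $1/(2\sqrt\pi)<0.3$, which is a contradiction. ∎

In the next theorem, an *explicit game* is one specified by formulas built from rational numbers, elementary functions, and $\varphi$, which can be evaluated on $|x|\le4$ in polynomial time to any requested number of bits.

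The proof uses the result of [15] that deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete. The same reduction represents every PSPACE language, on inputs of a given length, by one such formula of polynomial size whose free variables are the input bits.

**Theorem 3.** *Given $k\ge2$ and $\gamma\in(0,1)$, there is a constant $c$ such that the following statements hold, both for $V_1^*$ and for $u_1^*$.*

1. *Approximation within $n^{-c}$ at a given rational state $|x|\le3$ is PSPACE-hard for explicit games that are promised to be regular.*
2. *There is a sequence of explicit regular games, of description length polynomial in $n$, for which no Boolean circuits of polynomial size give an approximation within $n^{-c}$ on $|x|\le3$, unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$. The circuits receive the state with polynomially many bits.*

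*Proof.* Consider a quantified formula, possibly with free variables. Add unused variables so that their total number $m$ exceeds the original length of the formula. Identify true with $y_l=0$ and false with $y_l=\pi$. Represent each literal by $(1\pm\cos y_l)/2$, and start the program by adding
$$h=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big).$$
On $\{0,\pi\}^m$, this function is the truth value of the quantifier-free part. Its degree in each variable is at most $m$.

*Degree reduction.* Let $F$ have degree at most $m$ in $y_l$. Let $b_0$ and $b_1$ be the sums of its even and odd Fourier coefficients in that variable. Then $b_0+b_1\cos y_l$ agrees with $F$ at $y_l=0$ and $y_l=\pi$.

To compute this function, first multiply $F$ by the real polynomial $\sum_{|j|\le m}e^{2\mathrm ijy_l}$. The product has degree at most $3m$. Its coefficient at frequency zero is $b_0$, and its coefficients at frequencies $\pm1$ are both $b_1$. Then apply
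$$\Lambda_{l,2m}\prod_{\beta=2}^{4m^2-1}\Lambda_{l,\beta}.$$
This operator preserves frequency zero and removes all frequencies $2\le|j|\le3m$. Since $\prod_{\beta=2}^J(1-\beta^{-2})=(J+1)/(2J)$, it multiplies frequencies $\pm1$ by exactly $1/2$. The result is $b_0+b_1\cos y_l$.

Reducing every variable therefore gives
$$\sum_{\bar y\in\{0,\pi\}^m}F(\bar y)\prod_l\frac{1+\cos\bar y_l\cos y_l}{2}. \tag{12}$$
If all values $F(\bar y)$ are Boolean, then (12) is bounded by $\prod_l\cosh(\operatorname{Im}y_l)$, which is at most $3$ on the strip of half-width $1/m$.

*Quantifiers.* Reduce $h$, and process the quantifiers from the innermost one outward. For a quantified variable $y_l$, apply $\Lambda_{l,1}$. At Boolean points, the result $F\in\{0,\frac12,1\}$ is the mean of two truth values. Then apply
$$\forall:\ F\leftarrow2(F-\tfrac14)^2-\tfrac18,\qquad\exists:\ F\leftarrow\tfrac98-2(F-\tfrac34)^2,$$
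and reduce every variable again. The output has the form (12) and equals the truth value of the formula at Boolean points.

Each round starts from $h$ or from a function (12) with Boolean values. It uses at most one instruction (S) and polynomially many other instructions. Hence, all degrees are polynomial in $m$, and all sums of absolute Fourier coefficients are at most $2^{\operatorname{poly}(m)}$. The program thus has polynomial size.

The numbers in (5) have polynomially many bits, so the regular game of Theorem 1 is explicit and can be written down in polynomial time. Since $n\ge m$, a constant $c$ can be selected such that $n^{-c}\le P^{-c_0}/5$. By (10), an approximation at $x(\bar y)$ determines the truth value. The state can be rounded to polynomially many bits, because $V_1^*$ and $u_1^*$ have bounded Lipschitz constants on the ball.

Formulas without free variables give statement 1. For statement 2, take the formulas that represent a fixed PSPACE-complete language on inputs of each length. Each formula gives a single game, and the input bits enter only through $x(\bar y)$. Approximating circuits of polynomial size would therefore decide the language. ∎

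**Remark 1.** Theorem 2 covers every sampled implementation of BE extrapolation, with preselected, state-following, or random points. For the family used in its proof, the exponential rate is exact, because $2^{n-3}$ queries reveal the diagonal of $S$. Statement 2 of Theorem 3 covers expansions $\hat W^T\sigma(x)$ and deep networks of polynomial size, with efficiently computable activation functions and weights of polynomial bit length. It applies even if the basis is designed for the particular game with unlimited effort.

**Remark 2.** The equilibria constructed here are exponentially sensitive to the state costs. When $F\equiv1$, the pair $V^0$ has BEs of at most $2^{-n}$ everywhere, although it is at an inverse polynomial distance from the unique equilibrium. Thus, small BEs do not certify accuracy for regular games. For the same reason, Theorems 2 and 3 do not imply that it is hard to find policies from which each player gains little by deviating.

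## VI. Conclusion

A construction is developed in which two alternating players compute with the derivatives of each other's value functions. The resulting games have a unique, smooth, stabilizing feedback-Nash equilibrium and are $C^k$-close, on a fixed ball, to a stable linear system with a quadratic cost. Nevertheless, approximating the equilibrium to inverse polynomial accuracy requires exponentially many model evaluations and is PSPACE-hard.

Hence, smoothness of any fixed order, uniqueness, and weak coupling do not suffice for polynomial bounds on the number of extrapolation points. Unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$, they do not suffice for efficiently computable bases of polynomial size either. It remains open whether the same lower bounds hold with exactly quadratic state costs, and whether small BEs can be attained in polynomial time for all regular games.
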